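# SECOND ORDER CONDITIONS AND GLOBAL OPTIMALITY FOR NONLINEAR BOUNDARY CONTROL OF THE ONE-DIMENSIONAL HEAT EQUATION WITHOUT CONTROL COST

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper is concerned with the boundary control problem of GOLDBERG and TRÖLTZSCH /11/ when the weight $\mu$ of the control cost is zero. They admit this case, but their condition of $L_2$-coercivity cannot hold there, since the second derivative is a compact form. We treat a rod controlled at one end, without state constraints. Nothing is assumed about the number of switching points or the zeros of the switching function.

For a function $w(t,x)$ we write $w(t)=w(t,0)$ and $w[t]=w(t,\cdot)$. The norm and scalar product of $L_2(0,1)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Let $W$ be the space of all $\varphi=\sum_{n\ge0}c_n\cos n\pi x$ with $|\varphi|_W=\sum|c_n|<\infty$. It contains the $L_2$-Sobolev spaces of order greater than $1/2$. Given $T>0$, $u_1<u_2$ and $q\in W$, we consider the problem

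**(P)** Minimize $F(u)=\|w[T]-q\|^2$ subject to

$$w_t=w_{xx}-w,\quad w[0]=0,\quad w_x(t,1)=0,\quad -w_x(t,0)=b(t,w(t),u(t)), \tag{1.1}$$

and $u\in U_{ad}=\{u\in L_\infty(0,T)\mid u_1\le u\le u_2\}$. As in /11/,

$$b(t,w,u)=b_1(t,w)+b_2(t,w)u. \tag{1.2}$$

The $b_i$ are measurable in $t$ and twice differentiable in $w$. On bounded sets, they and these derivatives are bounded and are uniformly continuous in $w$, uniformly in $t$. Throughout we assume:

**(A1)** Every $u\in U_{ad}$ has a mild solution $w$ on $[0,T]$, and all values $w(t)$ lie in one compact interval.

**(A2)** On this interval $b_2$ has a positive lower bound.

By the maximum principle, this covers $b=a(w)(u-w)$ with smooth $a>0$, $b=u(w_a-w)$ with $u_1\ge0$ and $w_a>0$, and the Stefan–Boltzmann law $b=u-|w|^3w$. Local optimality and convergence of controls refer to the $L_1$-norm.

We shall prove the following results.

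- The optimal controls for unattainable targets $q\in W$ are exactly the bang-bang controls whose switching times satisfy $\sum(T-t_j)<\infty$ (Theorem 2).
- A control $u_0$ which satisfies the first order condition for some $q\ne w_0[T]$ is the unique global solution for all targets on an initial part of the segment from $w_0[T]$ to $q$ (Theorem 2).
- At every such control, $F$ and its second order Taylor polynomial have the same constant of quadratic growth with respect to the final state. This gives necessary and sufficient conditions without a gap (Theorem 3).

The second statement is false in a ball of any dimension $n\ge2$ (Theorem 4). The positive results rest on a weighted inequality for the linearized equation, which is proved in sections 3 to 6.

## 2. Integral equations and the first order condition

For $\beta,z\in L_\infty(0,T)$ let $v_z$ be the solution of

$$v_t=v_{xx}-v,\qquad v_x(t,1)=0,\qquad -v_x(t,0)=\beta(t)v(t)+z(t) \tag{2.1}$$

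with $v[0]=0$. An *adjoint state* is a solution of

$$-y_t=y_{xx}-y,\qquad y_x(t,1)=0,\qquad -y_x(t,0)=\beta(t)y(t)$$

with $y[T]\in W$. We abbreviate $|y|_T=|y[T]|_W$ and extend $\beta$ by zero to $t<0$. Solutions of (2.1) satisfy

$$\langle y[t''],v[t'']\rangle-\langle y[t'],v[t']\rangle=\int_{t'}^{t''}yz\,dt. \tag{2.2}$$

In the variable $\sigma=T-t$, with the flux $g=z+\beta v_z$, the boundary values solve

$$v_z(\sigma)=\int_{\sigma'>\sigma}k(\sigma'-\sigma)g\,d\sigma',\qquad y(\sigma)=Y(\sigma)+\int_0^\sigma k(\sigma-\sigma')\beta y\,d\sigma'. \tag{2.3}$$

Here $k(\sigma)=e^{-\sigma}(\pi\sigma)^{-1/2}\sum_{j\in\mathbb Z}e^{-j^2/\sigma}$. If $\varphi=\sum c_n\cos n\pi x$ is the periodic extension of $y[T]$, then

$$Y(\sigma)=e^{-\sigma}\sum c_ne^{-n^2\pi^2\sigma}=e^{-\sigma}(\pi\sigma)^{-1/2}\int_0^\infty e^{-x^2/4\sigma}\varphi(x)\,dx. \tag{2.4}$$

We use some standard consequences of these formulas. It holds $\|v_z\|_\infty\le C\|z\|_{L_3}$, and weak-* convergence of $z$ implies uniform convergence of $v_z$. The $n$-th cosine coefficient of $v_z[t]$ is bounded by $C\|z\|_\infty/(1+n^2)$. Adjoint states are continuous and $|y[t]|_W\le C|y|_T$, so any $t$ may serve as terminal time. By (1.2) and (A1), weak-* convergence in $U_{ad}$ also implies uniform convergence of the solutions of (1.1).

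Let $u_0\in U_{ad}$ have the state $w_0$. Put $\beta=b_w(t,w_0,u_0)$, and let $p$ be the adjoint state with $p[T]=2(w_0[T]-q)$. Then

$$\ell(u):=F'(u_0)(u-u_0)=\int_0^Tp\,b_2(t,w_0)(u-u_0)\,dt .$$

A locally optimal control satisfies the first order condition

$$p(t)(u-u_0(t))\ge0\quad\text{for all }u\in[u_1,u_2]\text{ and almost all }t. \tag{2.5}$$

## 3. Analytic minorants of adjoint states

Since $\beta$ depends on time, $y(t)$ need not be analytic. We shall show that analytic functions can nevertheless replace it as a weight.

In sections 3 and 4, functions of time are regarded as functions of $s\in[0,1]$, where $\sigma=\sigma(s)=s/(1+s)$. The measures $ds$ and $d\sigma$ are comparable. Constants $C$ depend only on $\|\beta\|_\infty$. Let $\Pi=\{\operatorname{Re}\zeta>0\}$, and let $\mathcal B$ be the unit ball of $H^\infty(\Pi)$. For Hardy spaces we refer to /9/.

If $\operatorname{Re}\zeta\ge s$, then

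$$\frac1{\sigma(\zeta)-\sigma(s)}=(1+s)\Big(1+\frac{1+s}{\zeta-s}\Big)$$

has real part at least $1$. Hence $|k(\sigma(\zeta)-\sigma(s))|\le C|1+\zeta|^{1/2}|\zeta-s|^{-1/2}$.

Suppose that $g\,d\sigma=a(s)\,dm(s)$. Here $m$ is a real measure on $[0,1]$, and $a$ is holomorphic in $\Pi$, real on the real axis and $O(1/|\zeta|)$ at infinity. Put $M(\zeta)=\int dm(s')/(\zeta-s')$. By Cauchy's formula in $\operatorname{Re}\zeta>s$, the first integral in (2.3) satisfies

$$|v(s)|\le C\int_0^\infty\eta^{-1/2}|1+\zeta|^{1/2}|a(\zeta)M(\zeta)|\,d\eta,\qquad \zeta=s+i\eta, \tag{3.1}$$

at every $s>0$ with $\int|s-s'|^{-1/2}d|m|(s')<\infty$.

The first lemma uses the reflection idea of Beurling's projection theorem.

**Lemma 1:** *For $f\in\mathcal B$ there is $f^\flat\in\mathcal B$ with $|f^\flat|=|f|$ on $(0,\infty)$ such that $|f^\flat(\zeta)|\ge|f(s)|$ whenever $\operatorname{Im}\zeta\ge0$ and either $\operatorname{Re}\zeta=s$ or $\operatorname{Re}(1/\zeta)=1/s$.*

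*Proof:* Let $f\ne0$. By the canonical factorization, $-\log|f|$ is a positive superposition of the functions

$$-\log\Big(1-\frac{4\operatorname{Re}\zeta\operatorname{Re}\alpha}{|\zeta+\bar\alpha|^2}\Big)\ \ (\alpha\in\Pi),\qquad \frac{\operatorname{Re}\zeta}{|\zeta-\alpha|^2}\ \ (\alpha\in i\mathbb R),\qquad \operatorname{Re}\zeta.$$

Define $f^\flat$ by replacing each $\alpha$ of the upper half-plane by $\bar\alpha$. Nothing changes on the real axis. Every term is now nonincreasing in $\eta\ge0$ along $\zeta=s+i\eta$. The last case follows by the inversion $\zeta\mapsto1/\bar\zeta$, which preserves this class of superpositions. #

**Lemma 2:** *There is $s_0\in(0,1]$, depending only on $\|\beta\|_\infty$, with the following property. For every adjoint state with $|y|_T\le1$ and every $s_*\in(0,s_0]$ there is $f\in\mathcal B$ with*

$$|f|\le|y|\ \text{ on }(0,s_0],\qquad |y(s_*)|\le4|f(s_*)|.$$

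*Proof:* Let $\mathcal A$ consist of the holomorphic functions on $\Pi$ which are continuous on its closure, including $\infty$. For $0<\delta<1$ put $\omega=|y|+\delta$ and

$$\Omega(s)=\sup\{|f(s)|\mid f\in\mathcal A\cap\mathcal B,\ |f|\le\omega\text{ on }[0,s_0]\},\qquad K=\sup_{(0,s_0]}|y|/\Omega .$$

Since $\delta\le\Omega\le\omega$, the number $K$ is finite. Fix $s_*$. The Hahn–Banach theorem gives measures $m_1$ on $[0,s_0]$ and $m_2$ on $i\mathbb R\cup\{\infty\}$ with

$$f(s_*)=\int f\,dm_1+\int f\,dm_2\quad(f\in\mathcal A),\qquad \int\omega\,d|m_1|+\|m_2\|\le\Omega(s_*). \tag{3.2}$$

By symmetry $m_1$ can be taken real. Let $m=\delta_{s_*}-m_1$ and $a=1/(1+\zeta)$, with the corresponding $M$ and $v$.

Take $f$ as in the definition of $\Omega$. Apply (3.2) to the function $\alpha\mapsto(f^\flat(\zeta+\varepsilon)-f^\flat(\alpha+\varepsilon))/(\zeta-\alpha)$ and let $\varepsilon\downarrow0$. This gives

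$$|f^\flat(\zeta)M(\zeta)|\le\int\frac{|f|\,d|m|(s')}{|\zeta-s'|}+2\int\frac{d|m_2|(\alpha)}{|\zeta-\alpha|}.$$

We use (3.1) and Lemma 1 and take the supremum over $f$. For almost all $s$,

$$\Omega(s)|v(s)|\le C\int|s-s'|^{-1/2}\Omega\,d|m|(s')+Cs^{-1/2}\|m_2\|.$$

Hence $\int_0^{s_0}\Omega|v|\,ds\le C\sqrt{s_0}\,\Omega(s_*)$. On the other hand, (2.3) implies

$$\int ya\,dm=\int Ya\,dm+\int\beta yv\,d\sigma ,$$

and $Ya\in\mathcal A\cap\mathcal B$ by (2.4). With (3.2) we obtain $|y(s_*)|\le(2+C\sqrt{s_0}K)\Omega(s_*)$. Thus $K\le4$ if $s_0$ is small. Let $\delta\to0$ and apply Montel's theorem. #

**Lemma 3:** *Let $y$ be an adjoint state with $y[T]\neq0$.*

*(a) There is $x_1\in[1/2,1)$ with $\limsup_{s\to0}e^{x_1^2/4s}|y(s)|=\infty$.*

*(b) The zeros $t_j$ of $y(t)$ in $[0,T)$ are isolated, and $\sum(T-t_j)<\infty$. Moreover, $y[t]\ne0$ for all $t$.*

*Proof:* If $y=O(e^{-x_1^2/4\sigma})$, then (2.3) gives the same bound for $Y$. By (2.4), $Y$ is, up to an elementary factor, a Laplace transform in $1/\sigma$. The classical support theorem for Laplace transforms yields $y[T]=0$ on $(0,x_1)$. This cannot hold for all $x_1<1$, which proves (a).

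Lemma 2 now supplies a nonzero $f\in\mathcal B$ vanishing at all zeros of $y$ in $(0,s_0]$. These therefore satisfy the Blaschke condition $\sum s_j<\infty$. Choose a point of $(s_0/2,s_0)$ with $y\ne0$ as a new terminal time and repeat. The steps have a fixed minimal length, so the zeros are isolated on all of $(-\infty,T)$. This also excludes $y[t]=0$. #

By reversal of time, a solution of (2.1) with $z=0$ and nonzero initial value has isolated boundary zeros after the initial time, and none of its profiles vanishes.

## 4. Estimates near the terminal time

Define the injective operator $R:L_2(0,1)\to W$ by

$$(R\psi)(x)=\tfrac x2\,e^{x^2/4}\int_0^x\psi .$$

Its range is dense in $L_2(0,1)$, and it does not increase the number of sign changes.

**Lemma 4:** *There are $d_0\in(0,s_0]$ and, for each $x_1\in[1/2,1)$, a number $\chi_0(x_1)>0$, otherwise depending only on $\|\beta\|_\infty$, such that the following holds. Let $f\in\mathcal B$, $0<d\le d_0$, $2d\le s_2\le1$ and*

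$$\chi:=e^{-x_1^2/4s_2}/|f(s_2)|<\chi_0(x_1). \tag{4.1}$$

*(a) If $|z|\le1$ and $z=0$ outside $(0,d]$, then every adjoint state $y$ satisfies*

$$\int_0^d|y|v_z^2\,ds\le C\sqrt d\int_0^d|yz|\,ds+C|y|_T\Big(\|v_z[T]\|^2+\sqrt d\int_0^d|fz|\,ds\Big).$$

*(b) The adjoint states with $y[T]\in R(L_2)$ and $|y|\le\mathrm{const}\,|f|$ on $(0,d]$ form a space of infinite dimension.*

*Proof:* Write $v=v_z$. For small $d_0$ we have $|g|\le2$. Put

$$dm=s\,e^{-\sigma}(\pi\sigma)^{-1/2}g\,d\sigma,\qquad B=\|M\|_{L_2(i\mathbb R)}.$$

The density of $m$ is bounded by $s^{1/2}|g|$, and $|a(\zeta)|\le C|\zeta|^{-1/2}|1+\zeta|^{-1/2}$. Decreasing $d_0$, we have

$$|\operatorname{Im}M|\le1/2,\qquad |M(s+i\eta)|\le C(1+\log^+(s/|\eta|)).$$

In steps 1 and 2, $f$ denotes an arbitrary element of $\mathcal B$.

*Step 1.* We square the Cauchy transform, as in Cotlar's identity, but in the bounded form $\Phi=\tanh^2M$. On the strip $|\operatorname{Im}M|\le1/2$, the quantity $|\Phi|$ is comparable to $\min(|M|^2,1)$, and $|\operatorname{Im}\Phi|\le C|\operatorname{Im}M||\Phi|^{1/2}$. Let

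$$d\nu=-\tfrac1\pi f^\flat(s)\operatorname{Im}\Phi(s+i0)\,ds,\qquad E_1(\zeta)=\int\frac{2s\,d\nu(s)}{\zeta^2-s^2},\qquad E_2=f^\flat\Phi-E_1,$$

and $N=B^2+\|\nu\|$. The jumps across $(0,d]$ cancel, so $E_2$ is holomorphic in $\Pi$. It is $O(|\zeta|^{-2})$ at infinity. It is bounded by the mean value property, since $E_1$ obeys the same logarithmic bound as $M$. From $\|E_1\|_{L_1(i\mathbb R)}\le2\pi\|\nu\|$ we get $\|E_2\|_{H^1}\le CN$.

Since $|M|\le C(|\zeta|/\eta)^{1/16}|\Phi|^{1/2}$, formula (3.1) and Lemma 1 give

$$|f(s)|^{1/2}|v(s)|\le C\int_0^\infty\eta^{-9/16}|\zeta|^{-7/16}\big(|E_1|^{1/2}+|E_2|^{1/2}\big)\,d\eta .$$

Write $U[\nu](s)=\int|s-s'|^{-1/4}d|\nu|(s')$. By the Cauchy–Schwarz inequality, the square of the term with $E_1$ is at most

$$Cs^{-3/4}\int_0^\infty\eta^{-1/4}|E_1|\,d\eta\le Cs^{-3/4}U[\nu](s).$$

The function $|E_2|^{1/2}$ lies below the Poisson integral of its boundary values. Its term is therefore at most

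$$C\int_{\mathbb R}\frac{|M(i\eta)|+|E_1(i\eta)|^{1/2}}{s+|\eta|}\,d\eta .$$

The square of the part containing $E_1$ is bounded by $Cs^{-3/4}\int(s+|\eta|)^{-1/4}|E_1(i\eta)|\,d\eta\le Cs^{-3/4}U[\nu](s)$. Thus, for every $s\in(0,d]$,

$$|f(s)|v(s)^2\le Cs^{-3/4}U[\nu](s)+CJ(s)^2,\qquad J(s)=\int_{\mathbb R}\frac{|M(i\eta)|}{s+|\eta|}\,d\eta. \tag{4.2}$$

The function $J$ does not depend on $f$. It satisfies $J\le CBs^{-1/2}$ and, by Hilbert's inequality, $\|J\|_{L_2}\le CB$.

*Step 2.* On $(0,d]$ put $X=(s|f|)^{1/2}|v|$ and $\Theta=|f\,\Phi(s+i0)|^{1/2}$. From $g=z+\beta v$ we obtain

$$d|\nu|\le C(s^{1/2}|fz|+X\Theta)\,ds.$$

By (4.2), $\|X\|_{L_6}^2\le CN$. Kolmogorov's weak type estimate for $E_1$ and the bound $|E_2(s)|\le CN/s$ show that $\Theta^2$ has weak $L_1$-norm at most $CN$. Hence $\|\Theta\|_{L_{9/5}}^2\le CN$. Hölder's inequality with the exponents $18/5$, $6$, $9/5$ yields

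$$U[X\Theta\,ds]\le Cd^{1/36}N.$$

On $(0,d]$ the potential $U$ dominates the total mass. So this term can be absorbed for small $d_0$, and

$$N\le C\Big(B^2+\int s^{1/2}|fz|\,ds\Big), \tag{4.3}$$

$$|f(s)|v(s)^2\le Cs^{-3/4}\big(U[s^{1/2}fz\,ds](s)+B^2\big)+CJ(s)^2 .$$

Let $|y|_T\le1$. For each $s$ choose $f$ by Lemma 2 with $s_*=s$. The last inequality then holds with $y$ in place of $f$. We integrate it, using $\int_0^ds^{-3/4}|s-s'|^{-1/4}ds\le C(1+\log(d/s'))$. By homogeneity, for all $y$,

$$\int_0^d|y|v^2\,ds\le C\sqrt d\int_0^d|yz|\,ds+C|y|_TB^2. \tag{4.4}$$

*Step 3.* Now $f$ is the function in (4.1). Let $h(\lambda)=\int e^{-\lambda/s}s^{-1}dm(s)$, $\lambda_j=(x+2j)^2/4$ and $\lambda^*=x_1^2/4$. The method of images gives

$$v(T,x)=\sum_{j\in\mathbb Z}e^{-\lambda_j}h(\lambda_j). \tag{4.5}$$

Moreover $\zeta M(\zeta)=\int_0^\infty e^{\lambda/\zeta}h(\lambda)\,d\lambda$ for $\operatorname{Re}(1/\zeta)<1/d$. By Plancherel's theorem,

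$$\int_{\operatorname{Re}(1/\zeta)=\xi}|M|^2|d\zeta|=2\pi\int_0^\infty e^{2\lambda\xi}h^2\,d\lambda\qquad(0\le\xi<1/d). \tag{4.6}$$

Since $\lambda_j\ge1/4$ for $j\ne0$, these two identities imply $B\le C(\|v[T]\|+\|h\|_{L_2(\lambda^*,\infty)})$.

On the circle $\operatorname{Re}(1/\zeta)=1/s_2$ the function $M$ is bounded by $C$, so $|M|^2\le C|\Phi|$. Both $E_1$ and $E_2$ have $L_1$-norm at most $CN$ on this circle. This is seen by the inversion $E\mapsto\zeta^{-2}E(1/\zeta)$, which preserves the $H^1$-norm and the form of $E_1$. Lemma 1 and (4.6) therefore give $\|h\|^2_{L_2(\lambda^*,\infty)}\le C\chi^2N$. With (4.3) and small $\chi_0$ it follows that

$$B^2\le C\Big(\|v[T]\|^2+\sqrt d\int|fz|\,ds\Big).$$

Together with (4.4) this proves (a).

*Step 4.* For (b) we need a linear version. Let $z$ be any bounded function supported in $(0,d]$. Let $\tilde M,\tilde B,\tilde h$ belong to $d\tilde m=s\,dm$, so that $h=-\tilde h'$. Put

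$$\tilde N=\tilde B+\int s|fg|\,ds,\qquad \tau=\|\tilde h\|_{L_2(\lambda^*,\infty)},\qquad \tilde E_1=\int\frac{f^\flat\,d\tilde m}{\zeta-s},\qquad \tilde E_2=f^\flat\tilde M-\tilde E_1 .$$

The $L_2$-norms of $\tilde E_1$ on $i\mathbb R$ and on the circle are at most $C\int s^{-1/2}|f|\,d|\tilde m|\le C\tilde N$. Hence $\|\tilde E_2\|_{H^2}\le C\tilde N$, and $\tau\le C\chi\tilde N$ as in step 3. Formula (3.1), with $a/\zeta$ in place of $a$, gives

$$s|f(s)v(s)|\le Cs\int_0^\infty\eta^{-1/2}|\zeta|^{-3/2}|f^\flat\tilde M|\,d\eta\le C\int|s-s'|^{-1/2}s'|fg|\,ds'+C\tilde Ns^{-1/2}.$$

Thus $\int s|fv|\,ds\le C\sqrt d\,\tilde N$. Absorbing $\beta v$ once more, we find

$$\tau\le C\chi\Big(\tilde B+\int|fz|\,ds\Big). \tag{4.7}$$

Let $L_2^0$ be the space of functions in $L_2(0,1)$ with mean zero. Define $V_z\in L_2^0$ by $\langle\psi,V_z\rangle=\langle R\psi,v[T]\rangle$ for $\psi\in L_2^0$. Integration by parts in (4.5) shows that

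$$\|V_z-\tilde h(x^2/4)+c\|\le C\tau, \tag{4.8}$$

where $c$ is the mean of $\tilde h(x^2/4)$. Restriction to $(x_1,1)$ bounds $|c|$, and hence $\tilde B$, by $C(x_1)(\|V_z\|+\tau)$.

Let $\psi\in L_2^0$ be supported in $(x_1,1)$. By (4.7) and (4.8), for small $\chi_0(x_1)$,

$$|\langle\psi,V_z\rangle|\le C\|\psi\|\tau\le\tfrac12\|\psi\|\Big(\|V_z\|+\int|fz|\,ds\Big).$$

The Hahn–Banach theorem yields $\tilde\psi\in L_2^0$ with $\|\tilde\psi\|\le\|\psi\|/2$ and $|\langle\psi-\tilde\psi,V_z\rangle|\le\|\psi\|\int|fz|\,ds$ for all $z$. By (2.2), the adjoint state with terminal value $R(\psi-\tilde\psi)$ belongs to the space in (b). If all these $\psi-\tilde\psi$ lay in a space of finite dimension, we could choose $\psi\ne0$ orthogonal to it. This contradicts $\|\tilde\psi\|\le\|\psi\|/2$. #

## 5. Adjoint states with prescribed signs

Let $0\le t'\le t''<T$. Denote by $\Lambda$ the ordered path which runs from $(t',1)$ to $(t',0)$ and then along $x=0$ towards $(T,0)$, the last point excluded. Let $\Lambda_+=(t'',T)\times\{0\}$ be its final part. Sign changes are counted after deleting zeros. We need two known facts.

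**(S)** *An adjoint state has at most as many sign changes along $\Lambda$ as $y[T]$ has in $[0,1]$.*

This is Sturm's principle, cf. MATANO /13/. For smooth $\beta$, the maximum principle joins each point with $y\ne0$ to $t=T$ by a path in $[t',T]\times[0,1]$ on which $y$ keeps its sign. Paths of opposite signs cannot cross. Bounded $\beta$ are covered by approximation, since sign changes persist under small uniform perturbations.

**(Z)** *Every $r$-dimensional subspace of $\mathbb R^m$ contains a vector of maximum norm $1$ which has a subsequence $1,-1,1,\dots$ of length $r$* (see /4/).

The next lemma adapts the extremal property of Chebyshev polynomials outside their interval, cf. KARLIN and STUDDEN /12/.

**Lemma 5:** *Let $\xi_1,\dots,\xi_k$ be distinct points, all in $\{t'\}\times(0,1)$ or all in $(t',t'']\times\{0\}$. For $\xi\in\Lambda$ let $\iota(\xi)=(-1)^j$, where $j$ is the number of $\xi_i$ preceding $\xi$. Suppose that the adjoint state $y_0$ with $y_0[T]=R\psi_0$ vanishes at all $\xi_i$. Then there is an adjoint state $y$ with $y[T]=R\psi$ and*

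$$\|\psi\|\le\|\psi_0\|,\qquad |y|\le|y_0|\ \text{ on }\Lambda_+,\qquad \iota y\ge|y_0|\ \text{ on }\Lambda\setminus\Lambda_+ .$$

*Proof:* The functionals $\psi\mapsto y(\xi_i)$ are linearly independent. Indeed, a nontrivial combination equals $\langle R\psi,v[T]\rangle$, where $v$ is generated by Dirac masses at the $\xi_i$. This $v$ is nonzero just after the last mass, so $v[T]\ne0$ by Lemma 3.

Let $S_n$ be the space of step functions on $n$ equal cells, with values $\psi_1,\dots,\psi_n$ counted from $x=0$. For large $n$ the functionals remain independent on $S_n$. Their common kernel $S_n^0$ has dimension $n-k$ and contains elements $\psi_0^n\to\psi_0$. Choose increasing finite sets $\Lambda_n\subset\Lambda\setminus\{\xi_i\}$ with dense union.

For $\psi\in S_n$, list the values of $y$ on $\Lambda_n\cup\{\xi_i\}$ in order, followed by $\psi_1,-\psi_2,\psi_3,\dots$. This list has at most $n-1$ sign changes. By density it suffices to check this when all $\psi_j\ne0$. Suppose that $\psi$ has $r$ sign changes. By (2.3) and (2.4), $y=\psi_1\sigma+o(\sigma)$ on the boundary as $\sigma\to0$. Hence (S) allows at most $r$ changes up to and including the entry $\psi_1$. The remainder of the list has $n-1-r$ changes.

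For $\psi\in S_n^0$, let $L\psi$ be the list of the values of $\iota y$ on $\Lambda_n$, followed by $(-1)^k(\psi_1,-\psi_2,\dots)$. It has at most $n-k-1$ sign changes. For a small perturbation in $S_n$ can give the values $y(\xi_i)$ arbitrary signs, and these can be chosen so that the first list has at least $k$ more changes than $L\psi$.

We apply (Z) to the entries of $L$ which belong to $\Lambda_+$ or to the $n$ cells, divided by the weights $|L\psi_0^n|+1/n$. We obtain $\psi^n\in S_n^0$ whose entries there are bounded by the weights and attain them $n-k$ times with alternating signs, beginning with $+$. Both lists $L(\psi^n\pm\psi_0^n)$ then have the maximal number of sign changes on these entries. Consequently they are nonnegative on $\Lambda_n\setminus\Lambda_+$.

Finally, $\|\psi^n\|\le\|\psi_0^n\|+1/n$. Along a weakly convergent subsequence the adjoint states converge uniformly, and the limit has the required properties. #

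**Lemma 6:** *Let $t_1<t_2<\dots$ be a finite or infinite sequence in $(0,T)$ with $\sum(T-t_j)<\infty$. For every $\beta\in L_\infty(0,T)$ there is an adjoint state whose boundary value is, almost everywhere, alternately positive and negative on the intervals into which the $t_j$ divide $(0,T)$.*

*Proof:* Let $f$ be the Blaschke product whose zeros correspond to those $t_j$ with $T-t_j\le1/2$. It has no singular factor, so $\limsup_{s\to0}s\log|f(s)|=0$, and (4.1) can be satisfied. By Lemma 4(b), an infinite-dimensional space of adjoint states vanishes at all but a fixed finite set of the $t_j$. Hence some $y_0\ne0$ with $y_0[T]\in R(L_2)$ vanishes at all of them.

Apply Lemma 5 with $t'=0$ and the points $t_j\le t''$. Let $t''\uparrow T$ and pass to a weak limit of the functions $\psi$. The resulting adjoint state satisfies $\iota y\ge|y_0|$, and $y_0\ne0$ almost everywhere by Lemma 3. #

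## 6. A weighted inequality

From now on, integrals without limits are taken over $(0,T)$ with respect to $t$.

**Theorem 1:** *Let $\beta\in L_\infty(0,T)$, let $p$ be an adjoint state with $p[T]\ne0$, and put $\gamma(z)=\int|pz|$. For every $\varepsilon>0$ there is $C_\varepsilon$, depending also on $p$, $\beta$ and $T$, such that*

$$\int|y|v_z^2\le\varepsilon\|z\|_\infty\Big(\int|yz|+|y|_T\gamma(z)\Big)+C_\varepsilon|y|_T\big(\|v_z[T]\|+\gamma(z)\big)^2 \tag{6.1}$$

*for all adjoint states $y$ and all $z\in L_\infty(0,T)$.*

*Proof:* By scaling we may assume $\|z\|_\infty=1$ and $|p[t]|_W\le1$ on $[0,T]$. Write $v=v_z$ and $\gamma=\gamma(z)$, and note that $\gamma\le T$.

For each terminal time $t'\in[0,T]$, Lemma 3 gives $x_1$ and $s_2\le s_0$ with

$$4e^{-x_1^2/4s_2}<\chi_0(x_1)\,|p(t'-\sigma(s_2))|.$$

This inequality persists for neighbouring terminal times. For each of them Lemma 2 supplies a minorant of $p$ satisfying (4.1). By compactness there is $d_1>0$ such that both assertions of Lemma 4 hold with $p$ in place of $f$, for all terminal times in $[0,T]$ and all $d\le d_1$.

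Fix $d\le d_1$. Choose $0=\tau_0<\dots<\tau_n=T$ with steps at most $\sigma(d)$ and $p(\tau_j)\neq0$ for $0<j<n$. Put $I_j=(\tau_{j-1},\tau_j)$ and $a_j=\|v[\tau_j]\|$. On $I_j$ we split $v$ into the free solution starting from $v[\tau_{j-1}]$ and the solution driven by $z|_{I_j}$. Lemma 4(a) gives

$$\int_{I_j}|y|v^2\le C\sqrt d\int_{I_j}(|y|+|y|_T|p|)|z|+C|y|_T(a_{j-1}^2+a_j^2), \tag{6.2}$$

with $C$ independent of $d$. Choose $d$ with $C\sqrt d\le\varepsilon/2$. It then suffices to prove, for $0<j<n$ and every $\varepsilon'>0$, that

$$a_j^2\le\varepsilon'\gamma+C_{\varepsilon'}(a_{j+1}+\gamma)^2. \tag{6.3}$$

We use induction on $j$. The preceding cases and (6.2) imply $\int_0^{\tau_j}|p|v^2\le C(\gamma+a_j^2)$. On a short interval ending at $\tau_j$, $|p|$ has a positive lower bound. There $v$, $z$ and $g$ have $L_2$-norm at most $C(\sqrt\gamma+a_j)$.

For the heat equation with zero flux, the $L_2$-norm of the boundary value on any time interval bounds the norm of the profile at its end (FATTORINI and RUSSELL /8/). We use this on the first half of our interval, after subtracting the solution driven by $g$. Smoothing on the second half then gives

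$$\|v[\tau_j]\|_{W_2^{1/4}}\le C(\sqrt\gamma+a_j). \tag{6.4}$$

Let $\mathcal P$ be the space of adjoint states with terminal time $\tau_{j+1}$, terminal value in $R(L_2)$, and $|y|\le\mathrm{const}\,|p|$ on $I_{j+1}$. It has infinite dimension by Lemma 4(b). We claim that $\{y[\tau_j]\mid y\in\mathcal P\}$ is dense in $L_2(0,1)$.

Otherwise there is a nonzero free solution $v^0$ on $I_{j+1}$ with $\langle y[t],v^0[t]\rangle=0$ for all $y\in\mathcal P$. Choose $t'\in I_{j+1}$ such that $p\ne0$ on $[\tau_j,t']$ and $v^0(t')\neq0$. The profile $v^0[t']$ is continuous on $[0,1]$ and analytic on $(0,1]$, so it has finitely many zeros. Let $\xi_i\in\{t'\}\times(0,1)$ be its sign changes, and take $y_0\in\mathcal P\setminus\{0\}$ vanishing at them. Lemma 5 with $t''=t'$ gives $y\in\mathcal P$ with

$$|\langle y[t'],v^0[t']\rangle|\ge\langle|y_0[t']|,|v^0[t']|\rangle>0,$$

a contradiction.

Since $W_2^{1/4}$ is compactly embedded in $L_2$, it follows that for each $\varepsilon''>0$ there are finitely many $y_i\in\mathcal P$, independent of $z$, with

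$$a_j\le\varepsilon''\|v[\tau_j]\|_{W_2^{1/4}}+\sum_i|\langle y_i[\tau_j],v[\tau_j]\rangle|.$$

By (2.2) the sum is at most $C_{\varepsilon''}(a_{j+1}+\gamma)$. Now (6.4) yields (6.3). #

## 7. Characterization of the optimal controls

Bang-bang principles for nonlinear boundary conditions go back to SACHS /14/ and SCHMIDT /15/. For the linear problem, switching points can accumulate only at $T$, see TRÖLTZSCH and WACHSMUTH /16/. CHRISTOF /5/ constructed a linear example in which they do accumulate. In the linear case the first order condition is sufficient by convexity. The next theorem needs no convexity.

For $\theta>0$ put $q_\theta=w_0[T]+\theta(q-w_0[T])$, and let $F_\theta$ be the objective with this target. Its adjoint state at $u_0$ is $\theta p$.

**Theorem 2:** *Assume (A1) and (A2). For $u_0\in U_{ad}$ the following are equivalent.*

*(a) $u_0$ is globally optimal for some $q\in W$ with $q\ne w_0[T]$.*

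*(b) $u_0$ satisfies (2.5) for some $q\in W$ with $q\ne w_0[T]$.*

*(c) Up to a null set, $u_0$ alternates between $u_1$ and $u_2$ at a finite or infinite increasing sequence of times $t_j$ with $\sum(T-t_j)<\infty$.*

*If (b) holds for $q$, then there are $\theta_0,c>0$ such that*

$$F_\theta(u)-F_\theta(u_0)\ge\tfrac12\|w[T]-w_0[T]\|^2+c\,\theta\int|p||u-u_0| \tag{7.1}$$

*for all $u\in U_{ad}$ and $0<\theta\le\theta_0$. In particular, $u_0$ is the only global solution for these targets.*

*Proof:* Clearly (a) implies (b), and (b) implies (c) by Lemma 3. Given (c), take $\beta=b_w(t,w_0,u_0)$ and the adjoint state $y$ of Lemma 6, with the sign required by (2.5). Then (b) holds for $q=w_0[T]-y[T]/2$. It remains to derive (7.1) from (b).

First we show that $u_0$ is the only admissible control which reaches $w_0[T]$. For $u\in U_{ad}$ put

$$v=w-w_0,\qquad z=b_2(t,w)(u-u_0).$$

Then $v$ solves (2.1) with the source $z$ and the coefficient $\tilde\beta=\int_0^1b_w(t,w_0+rv,u_0)\,dr$. By (c), Lemma 6 applies to $\tilde\beta$ and the switching times of $u_0$. It gives an adjoint state $\tilde y$ with $\tilde yz\ge0$ and $\tilde y\ne0$ almost everywhere. If $v[T]=0$, then (2.2) forces $z=0$, hence $u=u_0$.

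Weak-* convergence in $U_{ad}$ to a bang-bang control is convergence in $L_1$. By compactness we conclude that

$$\|v[T]\|\to0\quad\text{implies}\quad\|u-u_0\|_{L_1}\to0. \tag{7.2}$$

Now we return to $\beta=b_w(t,w_0,u_0)$. Then $v=v_{z+\rho(v)}$, where

$$\rho(v)=b(t,w_0+v,u_0)-b(t,w_0,u_0)-\beta v,\qquad|\rho(v)|\le Cv^2 .$$

By (2.5) and (A2), the numbers $\int pz=\gamma(z)$, $\ell(u)$ and $\int|p||u-u_0|$ are comparable. Put $I=\int|p|v^2$. Theorem 1 with $y=p$ gives

$$I\le C\varepsilon(\ell(u)+I)+C_\varepsilon\|v[T]\|^2+C_\varepsilon(\ell(u)+I)^2.$$

Since $\ell(u)+I\to0$ as $u\to u_0$, we obtain, after renaming $\varepsilon$,

$$\int|p|v^2\le\varepsilon\,\ell(u)+C_\varepsilon\|v[T]\|^2 \tag{7.3}$$

in a neighbourhood of $u_0$. Outside this neighbourhood $\|v[T]\|$ has a positive lower bound by (7.2). Hence (7.3) holds on all of $U_{ad}$ with a larger constant. Finally, (2.2) and (7.3) give

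$$F_\theta(u)-F_\theta(u_0)=\|v[T]\|^2+\theta\gamma(z)+\theta\int p\rho(v)\ge(1-C\theta)\|v[T]\|^2+\tfrac\theta2\gamma(z). \tag{7.4}$$

This proves (7.1). Uniqueness follows because $p\ne0$ almost everywhere. #

**Remarks:**

(i) The class of controls in (c) does not depend on $b$. The number $\theta_0$ depends on $b$, $u_0$ and $q$, and the proof gives no explicit value.

(ii) Let $\theta\le\theta_0$, and let $u_\mu$ minimize $F_\theta(u)+\mu\|u\|_{L_2}^2$ on $U_{ad}$. Then $F_\theta(u_\mu)-F_\theta(u_0)\le C\mu\|u_\mu-u_0\|_{L_1}$. By (7.1) and (7.2), $u_\mu\to u_0$ and $\|w_\mu[T]-w_0[T]\|=o(\sqrt\mu)$ as $\mu\to0$.

## 8. Necessary and sufficient second order conditions

Two main approaches are available for problems without control cost. CASAS /1/ and CASAS and MATEOS /2/ require coercivity in a norm of the linearized state on the whole region where the nonlinearity acts. A purely terminal objective contributes no such term. CASAS, D. WACHSMUTH and G. WACHSMUTH /3/ and CHRISTOF and G. WACHSMUTH /6/ rely instead on structural assumptions such as $\operatorname{meas}\{|p|\le\varepsilon\}\le C\varepsilon$.

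The latter assumption can fail at global solutions of (P). If $T-t_j=j^{-2}$ for large $j$, Lemma 2 bounds $|p|$ by a multiple of the corresponding Blaschke product, which is $O(e^{-c/\sqrt{T-t}})$. The measure of $\{|p|\le\varepsilon\}$ is then not bounded by any positive power of $\varepsilon$.

As in DOMÍNGUEZ CORELLA, JORK and VELIOV /7/, we keep the first variation in the condition. However, we measure growth by the final state alone. Let $v^u=v_z$ with $z=b_2(t,w_0)(u-u_0)$ be the linearized state, and put

$$Q(u)=\ell(u)+\tfrac12F''(u_0)[u-u_0,u-u_0]=\ell(u)+\|v^u[T]\|^2+\int p\Big(\tfrac12b_{ww}(v^u)^2+b_{wu}v^u(u-u_0)\Big).$$

The derivatives of $b$ are taken at $(t,w_0,u_0)$.

**Theorem 3:** *Assume (A1) and (A2). Let $u_0\in U_{ad}$ satisfy (2.5) for $q\in W$, $q\ne w_0[T]$. Then, with $u\in U_{ad}\setminus\{u_0\}$,*

$$\delta:=\liminf_{u\to u_0}\frac{Q(u)}{\|v^u[T]\|^2}=\liminf_{u\to u_0}\frac{F(u)-F(u_0)}{\|w[T]-w_0[T]\|^2}\ \in(-\infty,+\infty]. \tag{8.1}$$

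*If $u_0$ is locally optimal, then $\delta\ge0$. The condition $\delta>0$ holds if and only if there is $c>0$ such that*

$$F(u)-F(u_0)\ge c\Big(\|w[T]-w_0[T]\|^2+\int|p||u-u_0|\Big) \tag{8.2}$$

*for all $u\in U_{ad}$ near $u_0$.*

*Proof:* The denominators are nonzero, by $\ell(u)=\langle p[T],v^u[T]\rangle>0$ and by the proof of Theorem 2. The same identity and Theorem 1 show that (7.3) also holds for $v^u$. Hence, near $u_0$,

$$F(u)-F(u_0)\ge\tfrac12\ell(u)-C\|w[T]-w_0[T]\|^2,\qquad Q(u)\ge\tfrac12\ell(u)-C\|v^u[T]\|^2. \tag{8.3}$$

Thus all assertions follow once the two lower limits are shown to agree.

By (7.3) and (7.4), both $F(u)-F(u_0)$ and $Q(u)$ have the form

$$G^2+\tfrac12\int p\,b_{ww}v^2+o(G^2),\qquad G^2=\ell(u)+\|v[T]\|^2, \tag{8.4}$$

with $v=w-w_0$ and $v=v^u$, respectively. In both cases $\int|p|v^2\le CG^2$. The two final states need not be comparable for the same control. We therefore compare them at slightly different controls.

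*Step 1: Cancellation of a disturbance.* Let $z,\rho$ be bounded and suppose that

$$\int|y\rho|\le\varepsilon\int|yz|+\kappa|y|_T\quad\text{for all adjoint states }y. \tag{8.5}$$

By the Hahn–Banach theorem there is a function $r$ such that $e=\rho+r$ satisfies

$$|r|\le\varepsilon|z|,\qquad\Big|\int ye\Big|\le\kappa|y|_T\quad\text{for all }y. \tag{8.6}$$

If $\|e\|_\infty\le C$ and $\kappa\le1$, the cosine coefficients of $v_e[T]$ are then at most $C\min(\kappa,n^{-2})$. Hence

$$\|v_e[T]\|^2\le C\kappa^{3/2}. \tag{8.7}$$

Below, $\varepsilon>0$ is small and fixed, $C$ is independent of $\varepsilon$, and the given control tends to $u_0$. The quantity $G$ belongs to the given control.

*Step 2: From the nonlinear to the linearized equation.* Given $u$, let $v=w-w_0$, $z=b_2(t,w)(u-u_0)$ and $\rho=\rho(v)$. Then $\gamma(z+\rho)\le CG^2$. Apply Theorem 1 to $z+\rho$ and absorb the term $\int|y\rho|$. This gives (8.5) with $\kappa=C_\varepsilon G^2$. Take $r,e$ from step 1 and define $\bar u$ by

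$$b_2(t,w_0)(\bar u-u_0)=(1-2\varepsilon)(z-r).$$

For $u$ near $u_0$, the value $\bar u(t)$ lies between $u_0(t)$ and $u(t)$. Thus $\bar u\in U_{ad}$, and $v^{\bar u}=(1-2\varepsilon)(v-v_e)$.

*Step 3: The converse direction.* Given $\bar u$, let $z=(1-2\varepsilon)b_2(t,w_0)(\bar u-u_0)$ and $\kappa=C_1G^2$, with $C_1$ to be chosen. Let $\mathcal K$ be the set of all $e=\rho+r$ satisfying (8.5), (8.6) and $\|\rho\|_\infty\le\|z\|_{L_3}$. It contains $0$ and is convex and weak-* compact.

For $e\in\mathcal K$ and $\bar u$ near $u_0$ we have $\|e\|_\infty\le C\varepsilon$ and

$$\|\rho(v_{z+e})\|_\infty\le C\|z\|_{L_3}^2\le\|z\|_{L_3}.$$

We apply (6.1) to $z$ with a small parameter, and to $e$ with parameter $1$. Using (8.5) to (8.7), we get

$$\int|y\rho(v_{z+e})|\le\Big(\frac\varepsilon2+C\varepsilon^2\Big)\int|yz|+\big(C_\varepsilon G^2+C\varepsilon\kappa+o(G^2)\big)|y|_T,$$

with $C_\varepsilon$ independent of $C_1$. For small $\varepsilon$ and $C_1=4C_\varepsilon$, the function $\rho(v_{z+e})$ therefore satisfies (8.5).

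Assign to $e$ the set of all $\rho(v_{z+e})+r$ which satisfy (8.6). By step 1 this is a nonempty convex subset of $\mathcal K$. The graph is weak-* closed, because $v_e$ converges uniformly along weak-* convergent sequences. The Kakutani–Fan–Glicksberg theorem /10/ gives a fixed point $e=\rho(v_{z+e})+r$.

Then $w=w_0+v_{z+e}$ is the state of the control $u$ defined by $b_2(t,w)(u-u_0)=z+r$. This control lies between $u_0$ and $\bar u$, so it is admissible. Moreover $w-w_0=(1-2\varepsilon)v^{\bar u}+v_e$.

*Step 4: Comparison.* In both constructions,

$$\ell(u)=(1+O(\varepsilon))\ell(\bar u),\qquad\|e\|_\infty\le C\varepsilon,\qquad\|v_e[T]\|+\gamma(e)=o(G).$$

The bound $|\rho(v)|\le Cv^2$ gives $\gamma(e)\le CG^2+C\int|p|v_e^2$. By (6.1), $\int|p|v_e^2\le C\varepsilon\gamma(e)+o(G^2)$. Hence $\int|p|v_e^2\le C\varepsilon G^2+o(G^2)$. From (8.4) we conclude, near $u_0$, that

$$|F(u)-F(u_0)-Q(\bar u)|+\big|\|w[T]-w_0[T]\|^2-\|v^{\bar u}[T]\|^2\big|\le C\sqrt\varepsilon\,G^2 .$$

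Take a sequence which realizes one of the lower limits in (8.1), assumed finite. By (8.3), $G^2$ is bounded along it by a fixed multiple of the denominator. The associated controls show that the other lower limit exceeds this one by at most $C\sqrt\varepsilon$. Letting $\varepsilon\to0$ proves (8.1). #

**Remarks:**

(i) In particular, (8.2) holds if $F''(u_0)[u-u_0,u-u_0]\ge\alpha\|v^u[T]\|^2$ on $U_{ad}$ for some $\alpha>0$. This is the condition (SOC) of /11/, with the norm of the control replaced by that of the linearized final state.

(ii) For the target $q_\theta$ the constant in (8.1) is $1+\theta(\delta-1)$. Thus Theorem 3 decides local optimality for all $\theta>0$ with at most one exception. If $u_0$ is locally optimal for $q$, the sufficient condition holds for every $\theta\in(0,1)$.

## 9. Domains of higher dimension

The $L_2$-theory of /11/ is valid in every dimension. We show that the last assertion of Theorem 2 is not. Consider the problem of /11/ with $\mu=0$ and without state constraints, in the unit ball of $\mathbb R^n$ with boundary $\Gamma$.

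**Theorem 4:** *Let $n\ge2$ and $[u_1,u_2]=[-1,1]$. There are a function $b$ of the form (1.2), with $b_2=1$ and bounded $b_1$, a control $u_0$ and a target $q\ne w_0(T)$ such that $u_0$ satisfies the first order condition for every $q_\theta$, $\theta>0$, and is locally optimal for none of them.*

*Proof:* Fix $\tau\in(0,T)$ and put $S=T-\tau$. Combine four radial Neumann eigenfunctions to an adjoint state $p\neq0$, with $\beta=0$, whose boundary value $p(t)$ has a triple zero at $\tau$. By Descartes' rule it has no further zeros, so we can arrange $\operatorname{sign}p(t)=\operatorname{sign}(t-\tau)$.

Let $u_0=-\operatorname{sign}(t-\tau)$, and let $w_0$ be the radial solution with the flux $u_0$ and boundary value $w_0^\Gamma(t)$. Put

$$b=u-1+\cos(w-w_0^\Gamma(t)),\qquad q=w_0(T)-p(T,\cdot)/2 .$$

Then $u_0$ satisfies the first order condition for all $q_\theta$.

Let $Z$ be a real spherical harmonic of degree $l\ge1$, normalized in $L_2(\Gamma)$. Let $\mu_1<\mu_2<\dots$ be the Neumann eigenvalues of $-\Delta+1$ with this angular factor. Denote by $\alpha_j$ the squared boundary values of the normalized radial factors, and put $K(s)=\sum\alpha_je^{-\mu_js}$. The first radial factor is increasing, so $\alpha_1\ge n$. Also $\mu_1\to\infty$ as $l\to\infty$.

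Take $u_\varepsilon=-\operatorname{sign}(t-\tau-\varepsilon Z)$. The weakly singular Gronwall lemma gives

$$|w_\varepsilon-w_0|\le C\varepsilon(|t-\tau|+\varepsilon)^{-1/2}.$$

The nonlinear part of the flux therefore contributes $o(\varepsilon)$ at each fixed $t>\tau$. Thus $(w_\varepsilon-w_0)/\varepsilon$ tends to the solution with the flux $2Z\delta_\tau$, whose boundary value is $2ZK(t-\tau)$. The first order term is $O(\varepsilon^4)$ because the zero of $p$ is triple. By dominated convergence,

$$\lim_{\varepsilon\to0}\frac{F_\theta(u_\varepsilon)-F_\theta(u_0)}{\varepsilon^2}=4K(2S)-2\theta\int_0^Sp(\tau+s)K(s)^2\,ds\le K(S/2)\big(4e^{-3\mu_1S/2}-c\,\theta e^{-\mu_1S/2}\big),$$

with $c>0$ independent of $l$. For each $\theta>0$ this is negative when $l$ is large. #
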